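# A Doubly Logarithmic Competitive Ratio for Data-Driven Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a spanning tree of surviving edges with few probes when edge failures are correlated. On general graphs, the known efficient strategies lose a logarithmic factor against the best fixed set or order of probes. We show that adaptivity reduces this loss exponentially when the correlations come from a hidden state with polynomially many values.

Suppose that the $m$ edges fail independently given one of $K$ hidden states. From samples alone, and in time polynomial in $m$ and $K$, we obtain an adaptive strategy that is $O(\log\log(mK))$-competitive against the best probing order. This holds for every graph and every matroid, with no separation assumption on the states.

For a known distribution, we bound the ratio against the best fixed set by the logarithm of its dual total correlation, its entropy or its VC dimension. The ratio is constant on all graphs when the support is polynomial in the number of vertices. We prove matching lower bounds under standard complexity assumptions.

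**Key words:** Data-Driven Algorithms, Adaptive Algorithms, Graph Connectivity, Pandora's Box, Mixtures of Product Distributions

## 1 Introduction

When a storm hits a network, its links do not fail independently. The event is one of many possible kinds, and each kind puts different links at risk. An operator with records of earlier events would like to find a working spanning tree while inspecting few links.

This is the graphic case of Pandora's Box with correlations and matroid constraints, introduced by Chawla et al. [CGT+20]. The best adaptive strategy for an arbitrary distribution cannot be learned from samples, so they compete with the best fixed probing order. They achieve ratio $O(\log k)$ for matroids of rank $k$, and give a logarithmic lower bound for partition matroids. Ghuge, Moondra and Singh [GMS26] recently showed that, for finding an active basis, $\Theta(\log m)$ is the approximation threshold among fixed orders.

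Stouras [Sto22] studied the problem for spanning trees. For a distribution with support size $|\mathcal D|$, he showed that efficient non-adaptive algorithms must lose a factor $\Omega(\log|\mathcal D|)$. He obtained constant ratios adaptively for bounded treewidth and for sparse minor-closed families (see also [FGP+23]). His thesis asks whether adaptivity can break the logarithmic barrier, and how the ratio depends on properties of the distribution such as its entropy.

Other work competes with the stronger, fully adaptive benchmark when the distribution is known. Navidi et al. [NKN20] achieve $O(\log|\mathcal D|+\log k)$ for explicit lists of scenarios. For selecting a single box, Chawla et al. [CGMT23] give a constant ratio for separated mixtures of $K$ product distributions, in time exponential in $K$.

### 1.1 Contributions

We answer both questions of [Sto22] without restricting the graph.

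**a) Unknown mixtures (Theorem 5.1).** This is our main result. Given samples from an unknown mixture of $K$ product distributions, an adaptive strategy running in time $\mathrm{poly}(m,K)$ is $O(\log\log(mK))$-competitive against the best probing order, for every matroid. To our knowledge, the best previous guarantee from samples was the $O(\log k)$ bound of [CGT+20].

**b) Known distributions (Theorems 4.1 and 4.2).** Against the best non-adaptive strategy we achieve ratio $O(\log(2+\tau))$, where $\tau$ is the dual total correlation. This holds for Pandora's Box over any matroid, with arbitrary costs and values. The parameter $\tau$ is zero for independent edges, at most $\ln K$ for mixtures, and at most the entropy. For connectivity it can be replaced by the VC dimension of the support. On $n$-vertex graphs with $|\mathcal D|\le n^\kappa$, the ratio is $O(\log(2+\kappa))$.

**c) Lower bounds (Theorem 3.1).** Under standard assumptions, none of these growth rates can be improved in polynomial time, even for graphs.

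The algorithm in (a) does not learn the mixture. The known general algorithms for that task take time exponential in $K$ [CM19]. Instead, it probes a few random edges of the real instance and then rehearses Kruskal's algorithm on training samples. A wasteful rehearsal suggests a set of edges to postpone, and the random probes test whether this is safe on the real instance. After polylogarithmically many corrections, Kruskal's algorithm cheaply finds all but polylogarithmically many edges of a tree. Randomized rounding finds the rest, at a cost logarithmic in their number.

### 1.2 Organization

Section 2 defines the model and Section 3 proves the lower bounds. Section 4 treats known distributions, and Section 5 treats unknown mixtures. Sections 3–5 can be read independently.

## 2 Problem Definition

### 2.1 Model

We are given a matroid of rank $k\ge1$ on a set $E$ of $m$ elements, through an independence oracle. We may assume $m\ge16$. For connectivity, $E$ is the edge set of a connected $n$-vertex graph, parallel edges are allowed, and $k=n-1$.

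A hidden *scenario* $A\subseteq E$ of *active* elements is drawn from a distribution $\mathcal D$. A probe reveals whether one element is active. A strategy stops once it has probed an active basis or has probed everything. Its cost is the expected number of distinct elements probed.

We call $\mathcal D$ a *$K$-mixture* if there is a hidden state $\Theta\in[K]$ given which the elements are active independently. Every distribution is a $|\mathcal D|$-mixture.

Entropies are in nats. We write $x(S)=\sum_{e\in S}x_e$ and $h_j=\sum_{i=1}^j1/i\le1+\ln(1+j)$.

### 2.2 Classes of Algorithms Based on Adaptivity

We use the benchmarks of [CGT+20, Sto22].

- A *Non-Adaptive* strategy probes a fixed set containing an active basis in every scenario, or all of $E$ if there is no such set.
- A *Partially-Adaptive* strategy probes in a fixed order and stops as soon as it can.

Their optimal costs satisfy $\mathrm{OPT}_{PA}\le\mathrm{OPT}_{NA}$. Our own strategies are *Fully-Adaptive*: each probe may depend on all earlier answers.

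A vector $x\ge0$ *covers* $A$ if
$$x(A\setminus W)\ge k-\mathrm{rk}(W)\qquad\text{for all }W\subseteq E.\tag{1}$$
By Edmonds' description of the base polytope [Edm70], this holds exactly when some random basis $T\subseteq A$ has $\Pr[e\in T]\le x_e$ for all $e$.

## 3 Deriving Hardness from Set Cover

**Theorem 3.1.** *Consider graph connectivity with $\mathcal D$ given as an explicit list of connected subgraphs, and with benchmark $\mathrm{OPT}_{NA}$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large constant $\kappa$, no polynomial-time strategy is $\frac1{300}\ln\kappa$-competitive on all instances with $|\mathcal D|\le n^\kappa$.*

*(b) Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time strategy is $o(\log\log m)$-competitive, even when $|\mathcal D|\le m$.*

Entropy, dual total correlation and VC dimension are all at most $\log_2|\mathcal D|$. Hence (b) also excludes ratios that are sublogarithmic in any of them.

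We encode Set Cover in bundles of parallel edges, as in [Sto22], and extract partial covers from a good strategy, as in [CGT+20]. The bundles are placed along a uniform spanning tree, a distribution that Gu, Li and Xu [GLX25] used for noisy connectivity queries.

We first study a game. Let $T$ be a uniform spanning tree of the complete graph $K_q$. Each edge of $T$ is *hidden* independently with probability $\gamma=q^{-1/3}$, and the other edges of $T$ are revealed. A player queries whether pairs belong to $T$, and must query every hidden edge.

**Lemma 3.2.** *For large $q$, every player makes at least $q^2/5$ queries in expectation.*

*Proof of Lemma 3.2.* We may assume that the player is deterministic and never repeats a query. Condition on the revealed forest, contract it and delete loops. The hidden edges form a uniform spanning tree $T$ of the resulting multigraph.

Suppose that an edge $f$ of this multigraph is never queried on input $T$. Then $f\notin T$. Let $e$ be the last edge queried on the cycle of $T+f$, and let $T'=T-e+f$. The runs on $T$ and $T'$ agree until $e$ is queried, so $e$ is queried on $T'$.

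The pair $(T',e)$ determines $(T,f)$, because $f$ is the only edge on the cycle of $T'+e$ that is still unqueried just after that query. This injection shows that, in expectation, the player queries at least half of the edges of the multigraph.

A fixed path with $j$ edges lies in $(j+1)q^{q-j-2}$ spanning trees of $K_q$. Two fixed vertices are therefore at tree distance $j$ with probability at most $(j+1)/q$. With probability $1-o(1)$, their distance exceeds $q^{0.4}$ and their path contains a hidden edge. So the multigraph has $(1-o(1))\binom q2$ edges in expectation. □

Set Cover instances of size $s$ are NP-hard to approximate within $\frac12\ln s$ [DS14]. Take $s$ disjoint copies of such an instance. The result has at most $s^2$ elements, at most $s^2$ sets, and optimum $b\ge s$. Finding a cover of size $\frac12b\ln s$ remains NP-hard. We may assume that $b$ is known, by trying every value.

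For a nonempty set $U$ of elements, construct a connectivity instance as follows. Replace each edge of $K_q$ by a *bundle* containing one parallel edge per set. Attach a path of $s$ edges that are always active.

To draw a scenario, choose a uniform spanning tree $T$ of $K_q$. For each edge of $T$, independently choose a uniform element of $U$ and activate the sets containing it in that bundle. Probing an optimal cover in every bundle, together with the path, always suffices. Thus
$$n=q+s,\qquad |\mathcal D|\le q^{q-2}s^{2(q-1)}\le n^{3q},\qquad \mathrm{OPT}_{NA}\le q^2b.$$

**Lemma 3.3.** *Let $q$ be large, let a strategy have cost at most $\rho q^2b$, and put $L=\lceil10\rho b\rceil$. With probability at least $1/5$, there are a bundle and a $j\le L$ such that the first $j$ sets probed in that bundle leave at most $\gamma|U|$ elements of $U$ uncovered.*

*Proof of Lemma 3.3.* A player of the game simulates the strategy. For a bundle, let $g_j$ be the fraction of $U$ uncovered by its first $j$ probed sets, with $g_0=1$. If the strategy requests a probe with $j\le L$ and $g_j\le\gamma$, the player abandons the simulation and queries all pairs.

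Otherwise, the player answers the $j$-th probe in a bundle as follows.

- If an element has already been drawn for the bundle, answer according to it.
- If $j\le L$ and the pair was not revealed, answer negatively.
- If $j\le L$ and the pair was revealed, answer negatively with probability $(g_j-\gamma)/(g_{j-1}-\gamma)$. On a positive answer, draw a uniform element among those newly covered.
- If $j=L+1$, query the pair. If it lies in $T$, draw a uniform element among those uncovered by the first $L$ probes, and answer accordingly. If not, answer negatively from now on.

For a bundle of $T$, averaging over whether it is hidden, the first $j\le L$ answers are negative with probability
$$\gamma+(1-\gamma)\frac{g_j-\gamma}{1-\gamma}=g_j.$$
The drawn element also has the correct conditional law. Given $T$, the probability of any sequence of answers factors over the bundles. Hence the strategy's view has its true distribution up to abandonment.

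If the simulation is completed, the strategy finds an active edge in every bundle of $T$, so the player has queried every hidden edge. Each query is preceded by $L$ probes in its bundle. Lemma 3.2 now gives
$$\frac{q^2}5\le\frac{\rho q^2b}{L}+\frac{q^2}2\Pr[\text{abandon}],$$
and so $\Pr[\text{abandon}]\ge1/5$. □

*Proof of Theorem 3.1.* Suppose that the strategy has ratio $\rho=\frac1{200}\ln q\ge1$ on these instances, where $q\le s$. Let $U$ be the set of elements not yet covered. Run the strategy on random scenarios until the event of Lemma 3.3 occurs. Add those at most $11\rho b$ sets to the cover, and repeat.

After at most $7\ln s/\ln q$ iterations everything is covered. We have used at most $\frac{77}{200}b\ln s$ sets, in expected time polynomial in $m$ and $n^{3q}$.

For (a), take $q=\lfloor\kappa/3\rfloor$. For (b), take $q=\lceil\ln s\rceil$ and add parallel edges that are never active until $m=n^{3q}$. Then $m=\exp(O(\ln^2s))$ and $\log\log m=O(\log q)$. □

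## 4 Competing with the Non-Adaptive Benchmark

In this section $\mathcal D$ is known and every scenario contains a basis.

### 4.1 Warm-Up Result: Polynomial Support

The *greedy strategy* considers the elements outside the span of the active elements found so far. It probes the one with the highest posterior probability of being active.

**Theorem 4.1.** *Let $B=\mathrm{OPT}_{NA}\ge2$, and let $H$ be the entropy of $\mathcal D$. The greedy strategy costs at most*
$$\bigl(3+2\ln(1+2H/\ln B)\bigr)B.$$
*In particular, it is $O(\log(2+\kappa))$-competitive on every graph when $|\mathcal D|\le n^\kappa$.*

The quotient $\log|\mathcal D|/\log\mathrm{OPT}$ also appears, without the outer logarithm, in the analysis of greedy decision trees [LLM20].

*Proof of Theorem 4.1.* Suppose that $r$ units of rank are missing. In every consistent scenario, the optimal set has at least $r$ active elements outside the current span. The next probe therefore succeeds with probability $p\ge r/B$.

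Charge a price $1/p$ if it succeeds, and nothing otherwise. The cost of the strategy equals the expected total price, and the price $\pi_r$ paid at missing rank $r$ lies in $[1,B/r]$.

The observed answers are at least as likely as the scenario $A$, so $\mathcal D(A)\le\prod_r1/\pi_r$. Put $g=2\ln(1/\mathcal D(A))/\ln B$. At most $g$ prices exceed $\sqrt B$, and their sum is at most $Bh_{\lfloor g\rfloor}$. By concavity of the logarithm, every other price satisfies
$$\pi_r\le1+\sqrt B\,\frac{\ln\pi_r}{\ln\sqrt B}.$$
These prices sum to at most $k+g\sqrt B$.

If $g\le\sqrt B$, the total is at most $B(2+h_{\lfloor g\rfloor})$, since $k\le B$. Otherwise it is at most $Bh_k\le B(1+2\ln g)$. In both cases it is at most $B(3+2\ln(1+g))$, and Jensen's inequality finishes the proof. □

### 4.2 An Algorithm Based on Dual Total Correlation

Independent edges can have large entropy and yet pose no difficulty. A better parameter is Han's *dual total correlation* [Han78]. For a random vector $v=(v_e)_{e\in E}$, it is
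$$\tau=H(v)-\sum_eH(v_e\mid v_{E-e}).$$
If the coordinates are independent given $\Theta\in[K]$, then conditioning the subtracted terms on $\Theta$ gives $\tau\le H(v)-H(v\mid\Theta)\le\ln K$.

We work here with the general Pandora's Box problem. Opening $e$ costs $c_e>0$ and reveals a value $v_e\in[0,\infty]$, where $v$ has finite support. A strategy selects a basis of opened elements and pays its opening costs plus the value of that basis. Connectivity is the case $c_e=1$, with $v_e=0$ for active edges and $v_e=\infty$ otherwise.

A *fractional solution* consists of $x\in[0,1]^E$ and a random basis $T$, jointly distributed with $v$, such that $\Pr[e\in T\mid v]\le x_e$. Put
$$X=\sum_ec_ex_e,\qquad V=\mathbf E[v(T)]<\infty.$$
A Non-Adaptive strategy gives a fractional solution with integral $x$. For an explicit distribution, minimizing $X+V$ is a linear program solvable in polynomial time. The basis $T$ is used only in the analysis, and $(v,T)$ is independent of the algorithm's coins.

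Write $\Pr_t$ and $\mathbf E_t$ for conditioning on the history at time $t$.

> **Algorithm 1: Sample, then follow reservation values**
>
> 1. Open each $e$ independently with probability $x_e$. Call the opened set $R$.
> 2. Set $F=\emptyset$. Until $F$ is a basis:
>    - Give every $e\notin\mathrm{span}(F)$ an *index*. If $e$ is open, its index is $v_e$. Otherwise it is the solution $\sigma_e$ of $\mathbf E_t[(\sigma_e-v_e)^+]=c_e$, or $\infty$ if there is none.
>    - Take an element $e$ of least index. If it is open, add it to $F$. Otherwise open it, and add it to $F$ if $v_e\le\sigma_e$.

Ties are broken in a fixed order. Step 2 combines the matroid form [Sin18] and the posterior form [GT23] of Weitzman's rule [Wei79]. Step 1 uses the known principle that conditioning on random coordinates weakens correlations [RT12, Aus20].

**Theorem 4.2.** *For every fractional solution, Algorithm 1 has expected cost at most*
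$$\bigl(13+4\ln(1+8\tau)\bigr)X+8V.$$
*If all values lie in $\{0,\infty\}$, then $8\tau$ may be replaced by the VC dimension $d$ of the support.*

Let $\pi_r$ be the index at which an element is added when $k-|F|=r$. Opening $e$ and possibly adding it at once costs, in expectation,
$$c_e+\mathbf E_t[v_e\mathbf 1\{v_e\le\sigma_e\}]=\sigma_e\Pr\nolimits_t[v_e\le\sigma_e].$$
So the expected cost of Step 2 is $\mathbf E\sum_r\pi_r$. We bound it with two lemmas.

**Lemma 4.3.** $\mathbf E\sum_{r=1}^k(\pi_r-4X/r)^+\le4V$.

*Proof of Lemma 4.3.* Let $U_r$ be the $(\lfloor r/2\rfloor+1)$-th largest value in $T$. Consider a time with missing rank $r$, and a finite $\sigma$ that is at most every current index. Each $e\notin\mathrm{span}(F)$ satisfies
$$\mathbf E_t[\mathbf 1\{e\in T\}(\sigma-v_e)^+]\le x_ec_e.$$
At least $r$ elements of $T$ lie outside the span, and at least $r/2$ of them have value at most $U_r$. Summing gives
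$$X\ge\tfrac r2\,\mathbf E_t[(\sigma-U_r)^+].$$
In particular, the least index is finite.

If $\pi_r>4X/r+\lambda$, this inequality shows that $\Pr_t[U_r>\lambda]>1/2$ at some time. By Doob's maximal inequality, that has probability at most $2\Pr[U_r>\lambda]$. Integrate over $\lambda\ge0$, and use $\sum_rU_r\le2v(T)$. □

Lemma 4.3 alone gives a logarithmic ratio. We will use it only for as many ranks as there are elements of $T$ whose posterior deteriorates during Step 2.

Let $\Pr_0$ be the posterior after Step 1. For $e\notin R$ with $\Pr_0[v_e<\infty]>0$, define
$$a_e=\min\{a:\ a\Pr\nolimits_0[v_e\le a]\ge2c_e\}.$$
For all other elements put $a_e=0$.

Let $e\notin R$ have finite value, and let $i\ge0$ be least with $v_e\le2^ia_e$. We say that $e$ *drifts* if, at some time in Step 2 while it is unopened,
$$\Pr\nolimits_t[v_e\le2^ia_e]<\frac{c_e}{2^ia_e}.\tag{2}$$
Let $J$ be the number of drifting elements of $T$.

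**Lemma 4.4.** *We have $\mathbf EJ\le8\tau$. For values in $\{0,\infty\}$, we also have $\mathbf EJ\le d$.*

*Proof of Lemma 4.4.* Condition on Step 1 and fix $e$ with $a_e>0$. Let $\delta_e$ be the mutual information between $v_e$ and $v_{E-e}$ under $\Pr_0$. Fix $i\ge0$, and put $p=\Pr_0[v_e\le2^ia_e]$. The right side of (2) is at most $2^{-i}p/2$.

Stop the run when (2) first holds, just before $e$ is opened, or at termination, whichever comes first. Let $D_i$ be the event that (2) holds when we stop. The stopped history is a function of $v_{E-e}$, so its mutual information with $v_e$ is at most $\delta_e$.

On $D_i$, the posterior of $v_e$ has relative entropy at least $p/8$ from its law under $\Pr_0$. This follows from the binary inequality $\mathrm{KL}(p'\|p)\ge(p-p')^2/(2p)$ for $p'\le p$. Therefore $\Pr_0[D_i]\le8\delta_e/p$, and
$$\Pr\nolimits_0[D_i\text{ and }v_e\le2^ia_e]\le\frac{8\delta_e}{p}\cdot\frac{2^{-i}p}2=4\cdot2^{-i}\delta_e.$$
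Summing over $i$ gives $\Pr_0[e\text{ drifts}]\le8\delta_e$.

Put $f_e(S)=H(v_e\mid v_S)-H(v_e\mid v_{E-e})$ for $S\subseteq E-e$. This is nonnegative and nonincreasing in $S$. Given $R\not\ni e$, the average of $\delta_e$ is $f_e(R)$.

Given $v$, membership in $T$ is independent of drifting. Also, the event $e\in R$ has probability $x_e$ and is independent of $R-e$. Hence
$$\mathbf EJ\le\sum_ex_e\Pr[e\text{ drifts}]\le8\sum_ex_e\,\mathbf Ef_e(R-e)=8\,\mathbf E\sum_{e\in R}f_e(R-e).\tag{3}$$
Fix $R$, order $E$ with $R$ first, and let $E_{<e}$ be the set of predecessors of $e$. The chain rule gives
$$\sum_{e\in R}f_e(R-e)\le\sum_{e\in E}f_e(E_{<e})=\tau.$$

Now suppose that the values lie in $\{0,\infty\}$, and let $p=\Pr_0[v_e=0]$. A drifting element is active, and its posterior probability of being active has fallen below $p/2$. By the maximal inequality, such a fall has probability at most $2(1-p)$. Given the fall, the element is active with probability below $1/2$. So $\Pr_0[e\text{ drifts}]\le\min(p,1-p)$.

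We may therefore replace $8f_e(R-e)$ in (3) by the least error probability for predicting $v_e$ from $v_{R-e}$. The one-inclusion theorem [HLW94] states that, for a class of VC dimension $d$ and any fixed $R$, there are such predictors making at most $d$ errors in total over $e\in R$ on every member of the class. Hence $\mathbf EJ\le d$. □

*Proof of Theorem 4.2.* If (2) fails for an unopened element, its index is at most $2^{i+1}a_e$. So every non-drifting $e\in T$ always has index at most $u_e=4\max(v_e,a_e)$. Minimality of $a_e$ gives $a_e\Pr_0[v_e<a_e]\le2c_e$, and hence $\mathbf E[u(T)]\le4V+8X$.

At missing rank $r>J$, at least $r-J$ non-drifting elements of $T$ lie outside the span. Thus $\pi_r$ is at most the $(r-J)$-th largest $u_e$ in $T$, and $\sum_{r>J}\pi_r\le u(T)$.

Lemma 4.3 gives $\mathbf E\sum_{r\le J}\pi_r\le4X\,\mathbf Eh_J+4V$. Step 1 costs $X$, so the total is at most
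$$9X+4X\bigl(1+\ln(1+\mathbf EJ)\bigr)+8V.$$
Lemma 4.4 completes the proof. □

## 5 Competing with the Partially-Adaptive Benchmark from Samples

We return to unit-cost probes. The algorithm now knows only the matroid and an upper bound $K$ on the number of hidden states. It can draw independent scenarios from $\mathcal D$, but it does not see their states.

**Theorem 5.1.** *For every matroid and every $K$-mixture $\mathcal D$, an adaptive strategy using $\mathrm{poly}(m,K)$ samples and time has cost*
$$O(\log\log(mK))\cdot\mathrm{OPT}_{PA}.$$
*The expectation is over the samples, the scenario and the strategy's coins.*

### 5.1 Rounding a Fractional Cover

The strategy runs in phases, each of which rounds a vector $x$. We use the parameters
$$\ell=\lceil\ln(20m)\rceil,\qquad \eta=\frac1\ell,\qquad I=\lceil\ell\ln(2m^2)\rceil+1,\qquad \delta=\frac1{80m^2},$$
$$M=\frac{KI}{\delta},\qquad \varepsilon=\frac1{40Ih_M},\qquad \Gamma=\left\lceil\frac{14\ell}{\varepsilon^2}\ln\frac{IM}{\delta}\right\rceil.$$
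Note that $M$ is polynomial in $mK$, while $\Gamma$ is polylogarithmic.

A phase maintains a vector $y$, prices $w_e$ and a cap $\lambda$. A *scan* of a scenario visits the elements with $y_e>0$ and $w_e<\lambda$ in increasing order of price, with ties broken in a fixed order. It probes an element unless that element is spanned by the active elements already found in this scan. The *scan set* is the set of elements probed. It is *wasteful* if its size is at least $12y(E)$.

> **Algorithm 2: Phase$(x)$**
>
> 1. Draw independent $N_e\sim\mathrm{Poisson}(4\ell x_e)$. Put $y_e=\min(1,N_e/\ell)$ and $Y=y(E)$. If $Y<1$, end the phase.
> 2. Probe each $e$ independently with probability $y_e$. Let $P$ be the set of active elements found.
> 3. Set $w_e=1$ for all $e$, and set $\Lambda=2m$. The cap is always $\lambda=\Lambda/\Gamma$. For at most $I$ rounds:
>    - Draw a uniform $t\in[5,6]$ and $M$ fresh training scenarios. Compute their scan sets.
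>    - Find the first wasteful scan set $S$ with $Z(S)\le t$, where $Z(S)=\frac1\Lambda\sum_{e\in S\cap P}w_e/y_e$. If there is none, go to Step 4.
>    - Multiply $w_e$ by $1+\eta/y_e$ for each $e\in S$. Multiply $\Lambda$ by $1+7\eta$.
> 4. Scan the real scenario, allowing at most $12Y$ probes.
> 5. Probe each $e$ independently with probability $1-\exp(-20h_{2\Gamma}x_e)$.

Step 3 makes no probes, and $\mathbf EY\le4x(E)$. So on every scenario the expected cost of a phase is at most
$$(52+20h_{2\Gamma})\,x(E)=O(\log\log(mK))\,x(E).\tag{4}$$

Let $A$ be the real scenario and $\Theta$ its hidden state.

**Proposition 5.2.** *For every $x$, there is an exceptional set of pairs $(\Theta,A)$ of probability at most $1/m^2$ with the following property. Conditional on any other pair for which $x$ covers $A$, Phase$(x)$ finds an active basis with probability at least $4/5$.*

We prove this through four lemmas. The first is a form of Karger's matroid sampling theorem [Kar98], and we include a proof.

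**Lemma 5.3.** *If $x$ covers $A$, then $y$ covers $A$ with probability at least $19/20$.*

*Proof of Lemma 5.3.* Generate $N_e$ by running a Poisson process of rate $x_e$ for time $4\ell$. Maintain independent sets $F_1,F_2,\ldots$, initially empty. Insert each arriving copy of an active non-loop element into the first set that does not span it.

The potential $\Phi=\sum_{j\ge1}2^{-j}(k-|F_j|)$ starts at $k$. An insertion into $F_i$ lowers it by $2^{-i}=\sum_{j\ge i}2^{-j-1}$. By (1), its expected rate of decrease is therefore at least
$$\sum_j2^{-j-1}x(A\setminus\mathrm{span}(F_j))\ge\Phi/2.$$
At the end, $\mathbf E\Phi\le k\exp(-2\ell)$.

If one of $F_1,\ldots,F_\ell$ is not a basis, then $\Phi\ge2^{-\ell}$. This has probability at most $k\exp(-\ell)\le1/20$. Otherwise, a uniform choice among these bases contains $e$ with probability at most $y_e$. □

From now on suppose that $Y\ge1$; the events defined below are taken not to occur otherwise. Write $p_e=\Pr[e\in A\mid\Theta]$. Define the *ideal run* of Step 3 by using the same samples and thresholds, but replacing $Z(S)$ with
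$$z(S)=\frac1\Lambda\sum_{e\in S}p_ew_e.$$
The ideal run depends on the real scenario only through $\Theta$. Thus, conditional on $\Theta$, $y$ and the entire ideal run, elements belong to $A$ independently with probabilities $p_e$. Likewise, they belong to $P$ independently with probabilities $y_ep_e$.

The next lemma is a multiplicative-weights argument.

**Lemma 5.4.** *The ideal run maintains $\sum_ey_e(p_e+1/m)w_e\le\Lambda$ and makes fewer than $I$ updates.*

*Proof of Lemma 5.4.* Initially the sum is at most $m+1$. An update increases it by
$$\eta\sum_{e\in S}(p_e+1/m)w_e\le\eta(6\Lambda+\lambda)\le7\eta\Lambda.$$
This proves the invariant.

Every positive $y_e$ is at least $\eta$, so $y_e\ln(1+\eta/y_e)\ge\eta\ln2$. After $j$ updates, Jensen's inequality and the invariant give
$$12\eta j\ln2\le\sum_e\frac{y_e}Y\ln w_e\le\ln\frac{m\Lambda}{Y}\le\ln(2m^2)+7\eta j.$$
Since $12\ln2>8$, we obtain $j\le\ell\ln(2m^2)<I$. □

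The real run uses the same set $P$ in every round, so its decisions could overfit $A$. Random thresholds prevent this, as in reproducible learning algorithms [ILPS22].

In each ideal round, give a scan set the score $z(S)$ if it is wasteful, and $\infty$ otherwise. A *record* is a finite score smaller than all earlier scores in that round. Define two events.

- $\mathcal C$: in some ideal round, $t$ is within distance $\varepsilon$ of a record.
- $\mathcal E_1$: some scan set in the ideal run has either $z(S)<t-\varepsilon$ and $Z(S)>t$, or $z(S)>t+\varepsilon$ and $Z(S)\le t$.

**Lemma 5.5.** *We have $\Pr[\mathcal C\mid\Theta,A]\le1/20$ and $\Pr[\mathcal E_1]\le\delta$. Outside $\mathcal C\cup\mathcal E_1$, the real and ideal runs coincide.*

*Proof of Lemma 5.5.* Given $\Theta,A,y$ and the earlier rounds, the scores of a round are i.i.d. and independent of $t$. The $j$-th score is a record with probability at most $1/j$. Hence $\Pr[\mathcal C\mid\Theta,A]\le2\varepsilon Ih_M=1/20$.

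Given $\Theta$, $y$ and the ideal run, $Z(S)$ is a sum of independent variables in $[0,\ell/\Gamma]$ with total mean $z(S)$. Since $t\le6$, Chernoff bounds show that the stated deviation has probability at most $\exp(-\varepsilon^2\Gamma/(14\ell))$. A union bound over at most $IM$ sets gives $\Pr[\mathcal E_1]\le\delta$.

Outside $\mathcal C$, the first score that is at most $t$ is a record, so it is below $t-\varepsilon$. Every earlier finite score is at least some record exceeding $t$, so it exceeds $t+\varepsilon$. If no score is at most $t$, then all exceed $t+\varepsilon$. Outside $\mathcal E_1$, the real run therefore makes the same decision in each round, by induction. □

Let $w,\Lambda,t$ be the values in the last ideal round. Let $S^*$ be the scan set of the real scenario under these values, and put $F=S^*\cap A$.

**Lemma 5.6.** *There is an event $\mathcal E_2$ of probability at most $3\delta$ outside which the following holds. If $y$ covers $A$, then $|S^*|<12Y$ and $|F|\ge k-2\Gamma$.*

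*Proof of Lemma 5.6.* Put $\beta=1-\exp(-1)$. Let $\mathcal E_2$ be the union of the following three events.

*(i) $S^*$ is wasteful and $z(S^*)\le t$.* Fix a round. Condition on $\Theta=\theta$, on $y$, on the earlier rounds and on the current threshold. Let $\alpha_\theta=\Pr[\Theta=\theta]$. Let $q$ be the probability that a scenario from state $\theta$ has a wasteful scan set with $z\le t$.

The real scenario has this property with probability $q$. Each training scenario has it independently with probability at least $\alpha_\theta q$. By Lemma 5.4, a round is last only if no training scenario has it. So the probability that this round is last and (i) occurs is at most
$$q(1-\alpha_\theta q)^M\le\frac1{\alpha_\theta M}.$$
Averaging over $\theta$ and summing over rounds gives at most $KI/M=\delta$.

*(ii) $\sum_{e\in A}y_e\min(w_e,\lambda)>2\Lambda$.* Condition on $\Theta$, $y$ and the ideal run. The summands are independent and lie in $[0,\Lambda/\Gamma]$. Their total mean is at most $\Lambda$ by Lemma 5.4. The event has probability at most $\exp(-\Gamma/3)\le\delta$.

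*(iii) $\beta\sum_{e\in S^*}p_ew_e>w(F)+\Lambda$.* Under the same conditioning, for $u\in[0,1]$ we have
$$\mathbf E\exp(-u\mathbf 1\{e\in A\})\le\exp(-\beta p_eu).$$
The decision to probe $e$ depends only on earlier elements of the scan. Hence the product of the factors $\exp\bigl((\beta p_e-\mathbf 1\{e\in A\})w_e/\lambda\bigr)$ over the elements probed so far is a supermartingale. By Markov's inequality, the event has probability at most $\exp(-\Gamma)\le\delta$.

Suppose that none of these events occurs and that $y$ covers $A$. Since (ii) fails, some basis inside $A\cap\mathrm{supp}(y)$ has weight at most $2\Lambda$ under the weights $\min(w_e,\lambda)$. The set $F$ consists of the elements of weight below $\lambda$ in the greedy minimum-weight basis. Therefore
$$w(F)+(k-|F|)\lambda\le2\Lambda.$$
This gives $k-|F|\le2\Gamma$. Since (iii) fails, it also gives $z(S^*)\le3/\beta<5\le t$. Since (i) fails, $S^*$ is not wasteful. □

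*Proof of Proposition 5.2.* Call $(\Theta,A)$ exceptional if $\Pr[\mathcal E_1\cup\mathcal E_2\mid\Theta,A]>1/20$. By Markov's inequality, these pairs have probability at most $80\delta=1/m^2$.

Fix any other pair for which $x$ covers $A$. With probability at least $17/20$, the vector $y$ covers $A$, so that $Y\ge1$, and none of $\mathcal C,\mathcal E_1,\mathcal E_2$ occurs. By Lemmas 5.5 and 5.6, Step 4 then completes its scan and finds active elements of rank at least $k-2\Gamma$.

Step 5 probes the elements that arrive in fresh Poisson processes of rates $x_e$ by time $20h_{2\Gamma}$. By (1), when $r$ units of rank are missing, the rank increases at rate at least $r$. The expected time needed to complete a basis is thus at most $h_{2\Gamma}$. By Markov's inequality, Step 5 fails with probability at most $1/20$. □

### 5.2 Learning the Fractional Covers

It remains to choose the vectors that the phases round. We use a relaxation like those of [CGT+20, GMS26], separately for each budget. Define
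$$s(x,A)=\min\left\{1,\ \min_{W:\,\mathrm{rk}(W)<k}\frac{x(A\setminus W)}{k-\mathrm{rk}(W)}\right\},\qquad L=\lceil\log_2m\rceil.$$

> **Algorithm 3: The complete strategy**
>
> 1. Draw $O(m^3\log m)$ training scenarios. For $0\le i<L$, let $x^i$ maximize the empirical mean of $s(x,A)$ over $x\in[0,1]^E$ with $x(E)\le2^i$.
> 2. For $i=0,\ldots,L-1$, run Phase$\bigl(2(x^0+\cdots+x^i)\bigr)$. Stop if an active basis has been found.
> 3. Probe all remaining elements.

Each phase uses fresh samples and coins, and ignores what earlier phases found. Step 1 solves linear programs whose separation problem is submodular minimization. The running time is therefore $\mathrm{poly}(m,K)$.

*Proof of Theorem 5.1.* The function $s(\cdot,A)$ is $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality on a grid of mesh $1/(4m^2)$. With probability at least $1-1/m$, every empirical mean is within $1/m$ of its expectation. No run costs more than $m$, so failure of this event contributes at most $1$. Fix training data for which it holds.

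Let $C$ be the number of probes that the optimal order makes on $A$. If $C\le2^i<m$, the indicator vector of its first $2^i$ elements has $s=1$. Hence $\mathbf E[1-s(x^i,A)]\le\Pr[C>2^i]+2/m$, and
$$\Pr[s(x^i,A)<1/2]\le2\Pr[C>2^i]+4/m.$$
Let $i(A)$ be the first $i$ with $s(x^i,A)\ge1/2$, or $L$ if there is none. Then
$$\mathbf E\,2^{i(A)}\le1+\sum_{i<L}2^i\bigl(2\Pr[C>2^i]+4/m\bigr)\le4\,\mathrm{OPT}_{PA}+9.\tag{5}$$

The vector rounded in phase $i$ has mass below $2^{i+2}$, and it covers $A$ whenever $i\ge i(A)$. Pairs $(\Theta,A)$ that are exceptional for some phase have probability at most $L/m^2$. They contribute at most $1$ to the cost.

Fix any other pair, and regard Step 3 as phase $L$, whose cost is at most $2^L$. The phases are conditionally independent. By Proposition 5.2, phase $i\ge i(A)$ is reached with probability at most $5^{-(i-i(A))}$. By (4), the conditional expected cost is at most
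$$O(\log\log(mK))\Bigl(\sum_{i<i(A)}2^i+\sum_{i\ge i(A)}2^i\,5^{-(i-i(A))}\Bigr)=O(\log\log(mK))\,2^{i(A)}.$$
The theorem follows from (5) and $\mathrm{OPT}_{PA}\ge1$. □

## 6 Concluding Remarks & Future Work

For mixtures with polynomially many hidden states, the optimal polynomial-time competitive ratio for graph connectivity is $\Theta(\log\log m)$, under the assumption of Theorem 3.1(b). This holds against either benchmark, whether the mixture is given explicitly or only sampled.

Three questions remain about the gap between known and sampled distributions. Can the ratio from samples be made $O(\log\log K)$ when $K$ is very small compared with $m$? Does Theorem 5.1 extend to general values? Can the mixture assumption be replaced by a bound on dual total correlation, with a sample size polynomial in $m$ and $2^\tau$?
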